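# One Inequality, Three Fits: A Short Proof of Entrywise Recovery from Low-Rank Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Simchi-Levi and Sun showed that a low-rank task-by-model score matrix can be recovered from $n$ pairwise comparisons with max-norm error of order $\sqrt{\bar d\log^c(n\bar d)/n}$, where $\bar d$ is the larger dimension. Their estimator is a nuclear-norm penalized fit followed by two rounds of logistic refits. We give a short proof of this theorem for the same estimator under the same assumptions. A single lower bound on increments of the logistic loss, combined with convexity, controls all three stages. The proof needs no restricted strong convexity, peeling, Hessian concentration, covering nets or fixed-point theorem. It gives the exponent $c=1$ and shows that every refit has a unique solution.

*Keywords:* Bradley–Terry–Luce model; low-rank estimation; entrywise error; contraction principle; convexity.

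## 1 Introduction

Language models are often ranked by asking people which of two responses they prefer. When a separate ranking is wanted for each of many tasks, every task receives only a small share of the votes. A low-rank model for the scores lets the tasks share data. Since one wrong score can change a ranking, the estimate must be accurate in every entry.

The main estimation theorem of Li, Simchi-Levi and Sun (2026a, Theorem 3.1), a paper we call LSS, gives such a guarantee. Its proof treats the three stages of the estimator separately. The initializer is analyzed through restricted strong convexity. For each round of refits, the score equation is expanded, its noise, bias, curvature and remainder terms are bounded one by one, and Brouwer's theorem supplies a root.

We compare values of the loss instead. Every stage minimizes a convex function. If that function is larger on a sphere than at the center, its minimizers lie inside the sphere. Checking this requires curvature only of the *expected* loss, because the sampling error can be bounded using just the Lipschitz property. The proof has three parts.

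- **One probabilistic inequality.** Lemma S.1 bounds loss increments for a logistic model with matrix covariates and an inexact offset. It is the only concentration argument.
- **Initialization on one sphere.** Applying the lemma at a single nuclear-norm radius gives the Frobenius rate.
- **One argument for both refits.** Vectors are one-column matrices, so the same lemma gives existence, uniqueness and accuracy of every model and task refit.

### 1.1 Related work and positioning

**Low-rank estimation and refinement.** The estimator and the theorem are due to LSS, who build on Li, Simchi-Levi and Sun (2026b). Frobenius bounds for nuclear-norm estimators appear in Negahban and Wainwright (2012) for matrix completion and in Lu and Negahban (2014) for comparisons. Chen and Li (2022) used row and column refits to pass from Frobenius to entrywise accuracy in generalized factor models. They also noted that the refits are convex likelihood problems and proved uniqueness in their setting. Related refinements appear in Huang and Gu (2026) and Chen, Chen and Zhang (2026), for other observation models.

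**Convex Lipschitz losses.** Our tools are known. Localization by convexity is classical (Hjort and Pollard, 1993). It is combined with contraction by van de Geer (2008), Alquier, Cottet and Lecué (2019), and Chinot, Lecué and Lerasle (2020). Our treatment of the initializer is a version of their method. Davenport et al. (2014) apply contraction to high moments over a nuclear-norm ball, and we do the same with exponential moments. The matrix moment calculation is that of Ahlswede and Winter (2002). The scalar curvature bound comes from Bach (2010), in the form given by Abeille, Faury and Calauzènes (2021, Lemma 8). What we add is the observation that one inequality of this kind, stated with an inexact offset, proves the entire entrywise theorem.

## 2 Problem Setup

There are $d_t$ tasks and $d_m\ge2$ models. Put $\bar d=\max(d_t,d_m)$, $\underline d=\min(d_t,d_m)$ and $d^\star=d_td_m$. We write $A[j]$ for the $j$th row of $A$ as a column vector, $\|\cdot\|$ for the Euclidean norm, $\|A\|_{2,\infty}=\max_j\|A[j]\|$, and $\|A\|_\infty$ for the largest absolute entry.

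The score matrix $\Theta^\star\in\mathbb R^{d_t\times d_m}$ has rank $r$, singular value decomposition $U^\star\Sigma^\star V^{\star\top}$, and condition number $\kappa=\sigma_1^\star/\sigma_r^\star$. It satisfies

$$
\Theta^\star\mathbf 1=0,\qquad \|\Theta^\star\|_\infty\le B,\qquad \|\Theta^\star\|_F\ge c_{\rm sig}\sqrt{d^\star},\qquad \|U^\star\|_{2,\infty}^2\le \mu r/d_t .
$$

LSS also assume incoherence of $V^\star$, which we do not use.

**Observation model.** The observations $(t_i,m_i,m_i',Y_i)$, $i\le n$, are i.i.d., with $m_i\ne m_i'$ and $Y_i\in\{0,1\}$. With $X_i=e_{t_i}(e_{m_i}-e_{m_i'})^\top$ and $\sigma(z)=1/(1+e^{-z})$,

$$
\Pr(Y_i=1\mid X_i)=\sigma(\langle X_i,\Theta^\star\rangle).
$$

The loss is $\ell(y,z)=\log(1+e^z)-yz$. It is strictly convex and 1-Lipschitz in $z$. The constant $c_B=\sigma'(2B)\le1/4$ is a lower bound for $\sigma'$ at every true score gap.

**Sampling design.** A *design point* is a task together with an unordered pair of models. The point $(t,\{m,m'\})$ has probability $\nu_t\pi_t(\{m,m'\})$, where, for positive constants,

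$$
c_\nu\le d_t\nu_t\le C_\nu,\qquad c_\pi\le\tbinom{d_m}{2}\pi_t(\{m,m'\})\le C_\pi .
$$

Thus the design is within a factor $\omega=\max\{C_\nu C_\pi,\,1/(c_\nu c_\pi)\}$ of uniform.

## 3 Entrywise Recovery: Initialization, Refinement, and Ranking

### 3.1 The estimator

Split the sample, independently of its values, into parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of sizes $n_1,n_2,n_3\asymp n$. Let $n_{\min}$ be the smallest size. For $a>0$, set

$$
s=(a+2)\log\{n(d_t+d_m)\},\qquad r_n=\sqrt{\frac{\bar d\,s}{n_{\min}}},\qquad \lambda=C_\lambda\sqrt{\frac{s}{n_1\underline d}} .
$$

This is the penalty of LSS, whose constant is taken sufficiently large. Any $C_\lambda\ge16\sqrt\omega$ will do here. Fix also $C_{\rm inc}\ge1$, so that $U^\star$ belongs to the set $\mathcal A_\mu$ below.

**Algorithm 1 (LSS).** Ties in steps 1 and 2 are resolved by any fixed rule.

1. Let $\widehat\Theta_0$ minimize
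$$J(\Theta)=\frac1{n_1}\sum_{i\in\mathcal D_1}\ell(Y_i,\langle X_i,\Theta\rangle)+\lambda\|\Theta\|_*$$
over $\mathcal C_B=\{\Theta:\Theta\mathbf 1=0,\ \|\Theta\|_\infty\le B\}$.

2. Let $Q_0$ hold the top $r$ left singular vectors of $\widehat\Theta_0$. Let $\widehat A$ be a Frobenius-nearest point to $Q_0$ in
$$\mathcal A_\mu=\{A\in\mathbb R^{d_t\times r}:A^\top A=I_r,\ \|A\|_{2,\infty}\le C_{\rm inc}\sqrt{\mu r/d_t}\}.$$

3. For each model $u$, take the comparisons in $\mathcal D_2$ that involve $u$. Let $w_i$ be the opponent and let $y_i$ indicate that $u$ won. Define $\widetilde L[u]$ as a root $\theta\in\mathbb R^r$ of
$$\sum_i\widehat A[t_i]\Big\{y_i-\sigma\big(\widehat A[t_i]^\top\theta-(\widehat\Theta_0)_{t_i,w_i}\big)\Big\}=0.$$

4. Set $\overline L=\Pi\widetilde L$, where $\Pi=I-\mathbf 1\mathbf 1^\top/d_m$.

5. For each task $t$, take the comparisons in $\mathcal D_3$ on that task and put $x_i=\overline L[m_i]-\overline L[m_i']$. Define $\widetilde A[t]$ as a root of $\sum_i x_i\{Y_i-\sigma(x_i^\top\theta)\}=0$.

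6. Return $\widehat\Theta=\widetilde A\,\overline L^\top$.

### 3.2 Proof idea and main theorem

**Plug-in errors enter through a mean square.** A refit uses estimated covariates and offsets, so its logistic model is slightly wrong. We compare the expected loss of every candidate with that of the true score gaps. The cost of the wrong model is then one mean squared error. For the model refits, this is exactly what a Frobenius bound controls.

**Every refit sees enough data.** A refit uses a fraction $2/d_m$ or $1/d_t$ of the design points, hence at least $1/\bar d$. Its sampling error is therefore at most of order $r_n$, as is the plug-in error.

Call a constant *structural* if it is bounded by a universal polynomial in

$$
\mu,\quad r,\quad \kappa,\quad B,\quad c_B^{-1},\quad c_{\rm sig}^{-1},\quad \omega,\quad C_{\rm inc},\quad C_\lambda .
$$

We do not optimize the degree.

**Theorem 3.1 (Uniform entrywise estimation).** *Under the assumptions of Section 2, there is a structural constant $C$ with the following property. If $a>0$ and $Cr_n\le1$, then with probability at least $1-n^{-a}$ every equation in steps 3 and 5 has exactly one root, $\widehat\Theta$ is row-centered of rank $r$, and*

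$$
\|\widehat\Theta-\Theta^\star\|_\infty\le Cr_n .
$$

Since $n_{\min}\asymp n$, we have $r_n^2\asymp(a+2)\bar d\log(n\bar d)/n$. This is therefore Theorem 3.1 of LSS with $c=1$ in both the sample-size condition and the error bound. Their supplement works with $c\ge7$. No relation between $d_t$ and $d_m$ is required.

**Remark 3.2 (Dependence on $B$).** LSS display a polynomial in $B$ and let the hidden constants depend on $c_B$ (their Section S.1.9). No estimator can avoid this further dependence. Fix the dimensions with $d_m$ even, take a balanced sign vector $z$, and compare $B\mathbf 1z^\top$ with $(B/2)\mathbf 1z^\top$ for $B\ge2$. Both satisfy the assumptions with $r=\mu=\kappa=c_{\rm sig}=1$. Their win probabilities differ by at most $e^{-B}$, so for $n=\lfloor e^B/2\rfloor$ the two sample laws are within $1/2$ in total variation. Under one of them, any estimator has max-norm error at least $B/4$ with probability at least $1/4$.

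### 3.3 Consequences for ranking

The top-$K$ guarantees of LSS (their Proposition 3.2) follow deterministically from the max-norm bound, so they hold at resolution $Cr_n$. In particular, the top-$K$ set is recovered on every task whose $K$th and $(K+1)$st scores differ by more than $2Cr_n$. Their inference theorems are separate results and are not reproved here. The row-wise factor bounds used by those theorems are given in (S8).

## References

Abeille, M., Faury, L., and Calauzènes, C. (2021), "Instance-Wise Minimax-Optimal Algorithms for Logistic Bandits," *AISTATS*; arXiv:2010.12642.

Ahlswede, R. and Winter, A. (2002), "Strong Converse for Identification via Quantum Channels," *IEEE Transactions on Information Theory*, 48, 569–579.

Alquier, P., Cottet, V., and Lecué, G. (2019), "Estimation Bounds and Sharp Oracle Inequalities of Regularized Procedures with Lipschitz Loss Functions," *Annals of Statistics*, 47, 2117–2144.

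Bach, F. (2010), "Self-Concordant Analysis for Logistic Regression," *Electronic Journal of Statistics*, 4, 384–414.

Bhatia, R. (1997), *Matrix Analysis*, Springer.

Chen, Y., Chen, Y., and Zhang, H. (2026), "Model-Based Learning of Latent Euclidean Embedding from Relational Data," arXiv:2611.00765.

Chen, Y. and Li, X. (2022), "A Generalized Latent Factor Model Approach to Mixed-Data Matrix Completion with Entrywise Consistency," arXiv:2211.09272.

Chinot, G., Lecué, G., and Lerasle, M. (2020), "Robust High Dimensional Learning for Lipschitz and Convex Losses," *Journal of Machine Learning Research*, 21; arXiv:1905.04281.

Davenport, M., Plan, Y., van den Berg, E., and Wootters, M. (2014), "1-Bit Matrix Completion," *Information and Inference*, 3, 189–223.

Hjort, N. L. and Pollard, D. (1993), "Asymptotics for Minimisers of Convex Processes," preprint; arXiv:1107.3806.

Huang, C. and Gu, Y. (2026), "From Good Starts to Optimal Inference: Generalized Latent Factor Models with Missing Data," arXiv:2609.11740.

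Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Li, J., Simchi-Levi, D., and Sun, W. W. (2026a), "Low Rank for Rank: Uncertainty-Aware Task-Specific LLM Ranking under Sparse Pairwise Comparisons," arXiv:2605.29395.

Li, J., Simchi-Levi, D., and Sun, W. W. (2026b), "LLM Evaluation as Tensor Completion: Low Rank Structure and Semiparametric Efficiency," arXiv:2604.05460.

Lu, Y. and Negahban, S. (2014), "Individualized Rank Aggregation Using Nuclear Norm Regularization," arXiv:1410.0860.

Negahban, S. and Wainwright, M. J. (2012), "Restricted Strong Convexity and Weighted Matrix Completion: Optimal Bounds with Noise," *Journal of Machine Learning Research*, 13, 1665–1697.

van de Geer, S. (2008), "High-Dimensional Generalized Linear Models and the Lasso," *Annals of Statistics*, 36, 614–645.

---

# Supplementary Material

Section S.1 lists the elementary facts and classical inequalities that we use. Section S.2 contains the whole proof and relies on no result of LSS. The table shows what replaces each part of their argument.

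| Stage | Section S.2 of LSS | This paper |
|---|---|---|
| Initializer | Restricted strong convexity (contraction, matrix Bernstein, Bousquet, peeling); a gradient bound; a case split on spikiness | Lemma S.1 at one radius (Proposition S.2) |
| Task subspace | Wedin's theorem | Eckart–Young (Lemma S.3) |
| Model refits | Concentration of counts, noise, Hessian, two biases and remainders; a net; Brouwer's theorem | Lemma S.1 at one radius (Proposition S.4) |
| Task refits | Gram perturbation; a second set of concentration bounds and nets; Brouwer's theorem | Proposition S.4 again |

## S.1 Notation and standard tools

We write $f\lesssim g$ if $f\le Cg$ for a nonrandom structural constant $C$.

**Design averages.** Let $\mathbb E_0$ be the uniform average over design points. For $f\ge0$ and $z\in\mathbb R^{d_m}$,

$$
\omega^{-1}\mathbb E_0f\le\mathbb Ef\le\omega\,\mathbb E_0f,\qquad \mathbb E_0(z_m-z_{m'})^2=\frac{2\|\Pi z\|^2}{d_m-1}. \tag{S1}
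$$

The identity follows from $\sum_{m<m'}(e_m-e_{m'})(e_m-e_{m'})^\top=d_m\Pi$. Since $\sigma(-z)=1-\sigma(z)$ and $\ell(1-y,-z)=\ell(y,z)$, reversing a pair and flipping its outcome changes neither the model nor the loss. We may therefore orient pairs as we like.

**Three classical inequalities.** Let $\epsilon_i$ be independent uniform signs, independent of everything else. Let $\Psi:\mathbb R\to\mathbb R$ be convex and increasing.

*Symmetrization.* For independent, finitely supported $W_i$ and a uniformly bounded class of functions $f$,

$$
\mathbb E\Psi\Big(\sup_f\sum_i\{\mathbb Ef(W_i)-f(W_i)\}\Big)\le\mathbb E\Psi\Big(2\sup_f\sum_i\epsilon_if(W_i)\Big).
$$

Indeed, Jensen's inequality replaces $\mathbb Ef(W_i)$ by $f(W_i')$ for an independent copy $W_i'$. One then inserts signs by symmetry and separates the two sums by convexity.

*Contraction* (Ledoux and Talagrand, 1991, inequality (4.20) in the proof of Theorem 4.12). If $T\subset\mathbb R^N$ is bounded and each $\varphi_i$ is 1-Lipschitz with $\varphi_i(0)=0$, then

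$$
\mathbb E\Psi\Big(\sup_{z\in T}\sum_i\epsilon_i\varphi_i(z_i)\Big)\le\mathbb E\Psi\Big(\sup_{z\in T}\sum_i\epsilon_iz_i\Big).
$$

*Golden–Thompson* (Bhatia, 1997, Section IX.3). For symmetric matrices $G$ and $H$, $\operatorname{tr}e^{G+H}\le\operatorname{tr}(e^Ge^H)$.

## S.2 Proof of Theorem 3.1

### S.2.1 The loss comparison

In the lemma, $\eta$ is the true score gap and $\langle x,\theta\rangle+o$ is the fitted gap. They need not agree for any $\theta$.

**Lemma S.1 (Loss comparison).** *Let $(x_i,o_i,\eta_i,y_i)$, $i\le N$, be i.i.d. copies of a finitely supported $(x,o,\eta,y)\in\mathbb R^{p\times q}\times\mathbb R\times[-2B,2B]\times\{0,1\}$ with $\Pr(y=1\mid x,o,\eta)=\sigma(\eta)$. Suppose that $b,v>0$ satisfy*

$$
\|x\|_{\rm op}\le b,\qquad \mathbb Exx^\top\preceq vI,\qquad \mathbb Ex^\top x\preceq vI,\qquad Nv\ge b^2s .
$$

*Define*

$$
F_N(\theta)=\frac1N\sum_i\ell(y_i,\langle x_i,\theta\rangle+o_i),\qquad h_\theta=\langle x,\theta\rangle+o-\eta .
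$$

*Fix $\theta_0$ and $R>0$. With probability at least $1-(p+q)e^{-s}$, every $\theta$ with $\|\theta-\theta_0\|_*\le R$ satisfies*

$$
F_N(\theta)-F_N(\theta_0)\ \ge\ c_B\,\mathbb E\frac{h_\theta^2}{2+|h_\theta|}-\frac18\mathbb Eh_{\theta_0}^2-4R\sqrt{\frac{vs}N}. \tag{S2}
$$

*Proof.* **Step 1: the expected loss.** Write $h=h_\theta$. By Taylor's formula,

$$
\mathbb E[\ell(y,\eta+h)-\ell(y,\eta)\mid x,o,\eta]=h^2\int_0^1(1-z)\,\sigma'(\eta+zh)\,dz .
$$

This is at most $h^2/8$, because $\sigma'\le1/4$. Since $|(\log\sigma')'|=|1-2\sigma|\le1$, we also have $\sigma'(\eta+zh)\ge c_Be^{-z|h|}$. The expression is therefore at least

$$
c_B(e^{-|h|}+|h|-1)\ge c_B\frac{h^2}{2+|h|},
$$

where the last inequality is a rearrangement of $\tanh(|h|/2)\le|h|/2$. Use the lower bound at $\theta$ and the upper bound at $\theta_0$. This bounds $\mathbb E\{F_N(\theta)-F_N(\theta_0)\}$ below by the first two terms of (S2).

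**Step 2: reduction to a linear sum.** Put

$$
\varphi_i(z)=\ell(y_i,\langle x_i,\theta_0\rangle+o_i+z)-\ell(y_i,\langle x_i,\theta_0\rangle+o_i),
$$

$$
Z=\sup_{\|\delta\|_*\le R}\sum_i\big\{\mathbb E\varphi_i(\langle x_i,\delta\rangle)-\varphi_i(\langle x_i,\delta\rangle)\big\}.
$$

It remains to show that $Z\le4R\sqrt{Nvs}$ with the stated probability. Let $\zeta=\sqrt{s/(Nv)}$, so that $\zeta b\le1$. Each $\varphi_i$ is 1-Lipschitz and vanishes at zero. Apply symmetrization, then contraction given the data, and then duality of the nuclear and operator norms:

$$
\mathbb E\exp\Big(\frac{\zeta Z}{2R}\Big)\le\mathbb E\exp\Big(\frac\zeta R\sup_{\|\delta\|_*\le R}\sum_i\epsilon_i\langle x_i,\delta\rangle\Big)=\mathbb E\exp\Big(\zeta\Big\|\sum_i\epsilon_ix_i\Big\|_{\rm op}\Big).
$$

**Step 3: the exponential moment.** The last norm is the largest eigenvalue of $\sum_iG_i$, where

$$
G_i=\epsilon_i\begin{pmatrix}0&x_i\\x_i^\top&0\end{pmatrix}.
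$$

We have $\mathbb EG_i=0$, $\mathbb EG_i^2\preceq vI$ and $\|\zeta G_i\|_{\rm op}\le1$. As $e^z\le1+z+z^2$ on $[-1,1]$, it follows that $\mathbb Ee^{\zeta G_i}\preceq(1+\zeta^2v)I$. Removing one summand at a time by Golden–Thompson and independence gives

$$
\mathbb E\exp\Big(\frac{\zeta Z}{2R}\Big)\le\mathbb E\operatorname{tr}e^{\zeta\sum_iG_i}\le(p+q)(1+\zeta^2v)^N\le(p+q)e^s .
$$

By Markov's inequality, $Z$ exceeds $4Rs/\zeta=4R\sqrt{Nvs}$ with probability at most $(p+q)e^{-s}$. ∎

### S.2.2 Stage 1: the initializer

**Proposition S.2 (Frobenius bound).** *If $r_n\le1$, then with probability at least $1-(d_t+d_m)e^{-s}$,*

$$
\|\widehat\Theta_0-\Theta^\star\|_F\lesssim\sqrt{d^\star}\,r_n .
$$

*Proof.* Set

$$
\gamma=\frac{c_B}{\omega(1+2B)d^\star},\qquad R=\frac{16r\lambda}\gamma .
$$

Apply Lemma S.1 to $\mathcal D_1$ with $x=X$, $o=0$ and $\theta_0=\Theta^\star$, so that $h_{\theta_0}=0$. Since $\mathbb E_0XX^\top=2I/d_t$ and $\mathbb E_0X^\top X=2\Pi/(d_m-1)$, we may take $b=\sqrt2$ and $v=4\omega/\underline d$. The condition $n_1v\ge2s$ follows from $r_n\le1$. The choice of $\lambda$ gives $4\sqrt{vs/n_1}\le\lambda/2$.

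Let $\Theta^\star+\Delta\in\mathcal C_B$ with $\|\Delta\|_*\le R$. Then $|\langle X,\Delta\rangle|\le4B$. Because $\Delta\mathbf 1=0$, (S1) gives $\mathbb E\langle X,\Delta\rangle^2\ge2\|\Delta\|_F^2/(\omega d^\star)$. By (S2), the loss increment is thus at least $\gamma\|\Delta\|_F^2-\lambda R/2$.

For the penalty, let $\Delta_\perp=(I-U^\star U^{\star\top})\Delta(I-V^\star V^{\star\top})$. Then $\|\Theta^\star+\Delta_\perp\|_*=\|\Theta^\star\|_*+\|\Delta_\perp\|_*$. The matrix $\Delta-\Delta_\perp$ has rank at most $2r$ and Frobenius norm at most $\|\Delta\|_F$. Two triangle inequalities give

$$
\|\Theta^\star+\Delta\|_*-\|\Theta^\star\|_*\ge\|\Delta\|_*-2\|\Delta-\Delta_\perp\|_*\ge\|\Delta\|_*-\sqrt{8r}\,\|\Delta\|_F .
$$

Combine the loss and penalty bounds, using $\lambda\sqrt{8r}\|\Delta\|_F\le\frac\gamma2\|\Delta\|_F^2+\lambda R/4$:

$$
J(\Theta^\star+\Delta)-J(\Theta^\star)\ge\frac\gamma2\|\Delta\|_F^2+\lambda\Big(\|\Delta\|_*-\frac{3R}4\Big). \tag{S3}
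$$

The right side is positive when $\|\Delta\|_*=R$. By convexity, the segment from $\Theta^\star$ to $\widehat\Theta_0$ lies in $\mathcal C_B$ and has $J\le J(\Theta^\star)$ throughout, so it never reaches that sphere. Hence (S3) applies to $\Delta=\widehat\Theta_0-\Theta^\star$ and yields

$$
\|\Delta\|_F^2\le\frac{3\lambda R}{2\gamma}=\frac{24r\lambda^2}{\gamma^2}.
$$

Finally, $\lambda/\gamma\lesssim\lambda d^\star\le C_\lambda\sqrt{d^\star}\,r_n$. ∎

**Lemma S.3 (Task factor).** *There is an orthogonal $r\times r$ matrix $O$, determined by $\mathcal D_1$, such that $A^\star=U^\star O$ satisfies*

$$
\|\widehat A-A^\star\|_F\le4\sqrt2\,\|\widehat\Theta_0-\Theta^\star\|_F/\sigma_r^\star .
$$

*Proof.* Let $P=I-Q_0Q_0^\top$. By the Eckart–Young theorem, $\|P\widehat\Theta_0\|_F$ is the Frobenius distance from $\widehat\Theta_0$ to the matrices of rank at most $r$. Hence

$$
\sigma_r^\star\|PU^\star\|_F\le\|P\Theta^\star\|_F\le\|P\widehat\Theta_0\|_F+\|\widehat\Theta_0-\Theta^\star\|_F\le2\|\widehat\Theta_0-\Theta^\star\|_F .
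$$

Let $O$ be an orthogonal polar factor of $U^{\star\top}Q_0$. The singular values of $U^{\star\top}Q_0$ lie in $[0,1]$, so

$$
\|Q_0-A^\star\|_F^2=2r-2\|U^{\star\top}Q_0\|_*\le2r-2\|U^{\star\top}Q_0\|_F^2=2\|PU^\star\|_F^2 .
$$

Since $A^\star\in\mathcal A_\mu$, the definition of $\widehat A$ gives $\|\widehat A-A^\star\|_F\le2\|Q_0-A^\star\|_F$. ∎

### S.2.3 Stage 2: a single refit

Let $S$ be a set containing a fraction $\rho\ge1/\bar d$ of all design points, and fix an orientation of each pair. Write $\|f\|_S$ for the root mean square of $f$ under the uniform law on $S$. Fix nonrandom functions $x:S\to\mathbb R^r$ and $o:S\to\mathbb R$, and a vector $\theta_0\in\mathbb R^r$. As before, $\eta$ is the true score gap and $h_\theta=x^\top\theta+o-\eta$.

**Proposition S.4 (Refit).** *Suppose that $\Lambda\ge\max(\omega,1/c_B)$, that $R:=36\Lambda^7r_n\le1$, and that*

$$
\max_S\|x\|\le\Lambda,\qquad \max_S|h_{\theta_0}|\le\Lambda,\qquad \|h_{\theta_0}\|_S\le\Lambda r_n,\qquad \|x^\top z\|_S\ge\frac{\|z\|}\Lambda\quad(z\in\mathbb R^r). \tag{S4}
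$$

*Draw $N\ge n_{\min}$ independent comparisons from the model. With probability at least $1-(r+1)e^{-s}$, the equation*

$$
\sum_i x_i\{y_i-\sigma(x_i^\top\theta+o_i)\}=0,
$$

*summed over the comparisons that fall in $S$, has exactly one root. This root lies within distance $R$ of $\theta_0$.*

*Proof.* Outside $S$, set $x=0$ and $o=\eta$. Then $h_\theta$ vanishes there, and the roots are exactly the minimizers of the convex function $F_N$.

For $r\times1$ matrices, the nuclear and operator norms are both Euclidean. Moreover, $\mathbb E\|x\|^2\le\rho\Lambda^3$ and $s/(N\rho)\le r_n^2\le1$. Thus Lemma S.1 applies with $b=\Lambda$ and $v=\rho\Lambda^3$.

Note that $\Lambda\ge4$. On the sphere $\|\theta-\theta_0\|=R$, condition (S4) gives

$$
2+|h_\theta|\le2+2\Lambda\le3\Lambda,\qquad \|h_\theta\|_S\ge\frac R\Lambda-\Lambda r_n\ge\frac R{2\Lambda}.
$$

By (S1) and (S2), everywhere on this sphere,

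$$
\frac{F_N(\theta)-F_N(\theta_0)}\rho\ge\frac{R^2}{12\Lambda^5}-\frac{\Lambda^3r_n^2}8-4\Lambda^{3/2}Rr_n\ge\Big(108\Lambda^9-\frac{\Lambda^3}8-72\Lambda^9\Big)r_n^2>0 .
$$

By convexity, $F_N>F_N(\theta_0)$ outside the sphere as well. So $F_N$ attains its minimum, and all minimizers lie inside.

If $\theta\ne\theta'$ were both minimizers, strict convexity of $\ell(y,\cdot)$ would force $x_i^\top(\theta-\theta')=0$ for every $i$. The whole line through them would then consist of minimizers, which is impossible. ∎

### S.2.4 Final assembly: proof of Theorem 3.1

We will need finitely many structural multiples of $r_n$ to be less than one. The hypothesis $Cr_n\le1$ ensures this for a large enough structural $C$.

**Step 1: normalization.** Put $\tau=c_{\rm sig}/(\kappa\sqrt r)$. Then

$$
\sigma_r^\star\ge\frac{\|\Theta^\star\|_F}{\kappa\sqrt r}\ge\tau\sqrt{d^\star}.
$$

Condition on a value of $\mathcal D_1$ in the event of Proposition S.2, and write $\Delta=\widehat\Theta_0-\Theta^\star$. Together with Lemma S.3, that proposition gives

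$$
\|\Delta\|_F\lesssim\sqrt{d^\star}\,r_n,\qquad \|\widehat A-A^\star\|_F\lesssim r_n . \tag{S5}
$$

Let $L^\star=\Theta^{\star\top}A^\star=V^\star\Sigma^\star O$. Denote the rows of $A^\star,\widehat A,\widetilde A$, multiplied by $\sqrt{d_t}$, by $\alpha_t^\star,\widehat\alpha_t,\widetilde\alpha_t$. Denote the rows of $L^\star,\widetilde L,\overline L$, divided by $\sqrt{d_t}$, by $\beta_m^\star,\widetilde\beta_m,\overline\beta_m$. The equations in Algorithm 1 keep their form under this rescaling. We have $\Theta^\star_{t,m}=\alpha_t^{\star\top}\beta_m^\star$ and

$$
\|\alpha_t^\star\|,\|\widehat\alpha_t\|\le C_{\rm inc}\sqrt{\mu r},\qquad \|\beta_m^\star\|\le B,\qquad \sum_m\beta_m^\star=0,\qquad \frac1{d_m}\sum_m\beta_m^\star\beta_m^{\star\top}\succeq\tau^2I . \tag{S6}
$$

The second bound holds because $\|L^\star[m]\|=\|\Theta^\star e_m\|\le B\sqrt{d_t}$.

**Step 2: model refits.** Fix a model $u$. Let $S$ consist of the points $(t,\{u,w\})$, with $u$ listed first, so that $\rho=2/d_m$. Take

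$$
x=\widehat\alpha_t,\qquad o=-(\widehat\Theta_0)_{t,w},\qquad \theta_0=\beta_u^\star .
$$

Then

$$
h_{\theta_0}=(\widehat\alpha_t-\alpha_t^\star)^\top\beta_u^\star-\Delta_{t,w}.
$$

By (S6) and $\|\Delta\|_\infty\le2B$, both $\|x\|$ and $|h_{\theta_0}|$ are $\lesssim1$. Orthonormality of the columns of $\widehat A$ gives $\|x^\top z\|_S=\|z\|$. By (S5),

$$
\|h_{\theta_0}\|_S\le B\|\widehat A-A^\star\|_F+\frac{\|\Delta\|_F}{\sqrt{d_t(d_m-1)}}\lesssim r_n .
$$

So (S4) holds with a structural $\Lambda_1$ that does not depend on $u$. Apply Proposition S.4 to $\mathcal D_2$ for each $u$. Except with probability $d_m(r+1)e^{-s}$, every model equation has a unique root and

$$
\max_m\|\widetilde\beta_m-\beta_m^\star\|\le\varepsilon_1:=36\Lambda_1^7r_n,\qquad \max_m\|\overline\beta_m-\beta_m^\star\|\le2\varepsilon_1 . \tag{S7}
$$

The second bound follows from the first because $\sum_m\beta_m^\star=0$. We may assume $\varepsilon_1\le\min(1,\tau/5)$.

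**Step 3: task refits.** Condition also on such a value of $\mathcal D_2$. Fix a task $t$ and let $S$ consist of its design points, so that $\rho=1/d_t$. Take

$$
x=\overline\beta_m-\overline\beta_{m'}=\widetilde\beta_m-\widetilde\beta_{m'},\qquad o=0,\qquad \theta_0=\alpha_t^\star .
$$

With $x^\star=\beta_m^\star-\beta_{m'}^\star$, we have $\|x-x^\star\|\le2\varepsilon_1$. Hence, throughout $S$,

$$
\|x\|\le2B+2,\qquad |h_{\theta_0}|=|(x-x^\star)^\top\alpha_t^\star|\lesssim r_n .
$$

By (S1) and (S6), $\|x^{\star\top}z\|_S\ge\sqrt2\,\tau\|z\|$. Therefore

$$
\|x^\top z\|_S\ge(\sqrt2\,\tau-2\varepsilon_1)\|z\|\ge\tau\|z\| .
$$

So (S4) holds with a structural $\Lambda_2$. Apply Proposition S.4 to $\mathcal D_3$ for each $t$. Except with probability $d_t(r+1)e^{-s}$, every task equation has a unique root and

$$
\max_t\|\widetilde\alpha_t-\alpha_t^\star\|\le\varepsilon_2:=36\Lambda_2^7r_n<1 .
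$$

**Step 4: conclusion.** By (S6), (S7) and the last bound, every entry satisfies

$$
|\widehat\Theta_{t,m}-\Theta^\star_{t,m}|\le\|\widetilde\alpha_t-\alpha_t^\star\|\,\|\overline\beta_m\|+\|\alpha_t^\star\|\,\|\overline\beta_m-\beta_m^\star\|\le(B+2)\varepsilon_2+2C_{\rm inc}\sqrt{\mu r}\,\varepsilon_1\lesssim r_n .
$$

In the original scaling, the factor bounds read

$$
\|\overline L-L^\star\|_{2,\infty}\lesssim\sqrt{d_t}\,r_n,\qquad \|\widetilde A-A^\star\|_{2,\infty}\lesssim r_n/\sqrt{d_t}. \tag{S8}
$$

The lower bound on $\|x^\top z\|_S$ in Step 3 shows that $\overline L$ has rank $r$. So does $\widetilde A$, because $\|\widetilde A-A^\star\|_F\le\varepsilon_2<1$. Thus $\widehat\Theta$ has rank $r$, and it is row-centered by construction.

Since $r+2\le d_t+d_m$, the total failure probability is at most

$$
(r+2)(d_t+d_m)e^{-s}\le(d_t+d_m)^2e^{-s}\le n^{-a}.
$$

This proves Theorem 3.1. ∎
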